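# The Entropy Threshold for Deinterleaving Many Renewal Processes With Known Starts, Attained in Linear Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how irregular many renewal sources can be before timing ceases to identify the source of an impulse. The spacing distributions and the first impulse of each source are assumed known. Let $\Lambda$ be the total impulse rate and $h$ the mean differential entropy of a spacing. For arbitrary spacing densities satisfying a second-moment condition, $h>\log(e/\Lambda)$ forces an error floor on long records that does not depend on the number of sources. This threshold is sharp for sources that hop uniformly among $q$ randomly drawn repetition intervals with bounded jitter. As the number of sources, then $q$, then the number of impulses per source grow, the minimum error probability tends to 0 below the threshold and to 1 above it. The threshold is attained in time linear in the number of impulses. More generally, for any fixed $q$ and record length in this model, and all but countably many loads, a linear-time algorithm comes arbitrarily close to the minimum error probability in the many-source limit, even with missed and false impulses.**

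***Index Terms*—Deinterleaving, renewal process, PRI-agile radar, entropy, belief propagation, phase transition.**

## I. INTRODUCTION

Suppose that $K$ independent sources emit impulses at the times of renewal processes, and that a receiver records the times but not the senders. Regular sources are easy to tell apart. How irregular can they be before this becomes impossible, and can the limit be reached at a cost that does not explode with $K$? These questions matter wherever many sources share one sensor:

- *Radar:* How much agility in the pulse repetition interval (PRI) hides an emitter among others?
- *Networks:* How much randomness in packet timing makes the senders anonymous?
- *Bioacoustics:* Must a large group of click trains be decoded by enumerating joint assignments?

Young, Høst-Madsen and Nosal [1] formulated the timing-only problem for renewal processes. For $M$ impulses they gave a maximum likelihood algorithm of complexity $O(M^{K+1})$, a pruned version that remains exponential in $K$, and beam searches without performance guarantees. They also showed that Poisson sources cannot be separated, and bounded the error for two truncated Gaussian sources. Classical radar methods extract one train at a time [2]. In [3], consistency is proved for sources that also emit symbols from disjoint alphabets.

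Related assignment problems arise in tracking. Belief propagation was applied to two snapshots of particles in [4], and [5] found the recovery threshold for planted matching. Several snapshots are harder. The authors of [6] show that multiple-scan belief propagation loses the convexity of the single-scan case and can behave poorly. For hypergraph matching, [7] predicts a range of parameters in which recovery is possible but belief propagation fails. A multi-view matching model is studied in [8].

This paper proves three results. All assume known spacing distributions and known first impulses.

1. For many sources with random PRIs and bounded jitter, each observed for a bounded number of impulses, a local algorithm comes within any $\varepsilon$ of the minimum error in linear time, outside a countable set of loads (Theorem 1).
2. For all spacing densities with a second-moment bound, $h>\log(e/\Lambda)$ gives an error floor on long records that is independent of $K$ (Theorem 2).
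3. In the random-PRI model with many equally likely PRIs per source, the limiting error jumps from 0 to 1 at this value (Theorem 3).

Several ingredients are borrowed. The shift of a density evolution profile used for Theorem 1 comes from the theory of spatial coupling [9]–[11], and a coupling effect caused by asynchronous users was observed in [12]. Here the coupling is not designed, the chain has fixed length, and the algorithm is compared with the optimal classifier on the same data. Theorem 2 uses the maximum entropy property of the Poisson process [13]. A related passage from entropy to a size-independent error floor appears in [14] for Poisson displacement channels. Jumps of the all-or-nothing type are known in sparse regression [15].

## II. SYSTEM MODEL AND PROBLEM DESCRIPTION

There are $K$ independent stationary renewal sources. Source $k$ has spacing density $f_k$ and rate $\lambda_k\in(0,\infty)$, and $\Lambda=\sum_k\lambda_k$. The observer knows the $f_k$ and the time and label of each source's first impulse after time 0. The other impulses in $[0,T]$ form an unlabeled set $Y$. All entropies and posteriors are conditioned on the known quantities. Logarithms are natural.

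Let $M$ be the number of impulses in the record, including the first ones, and let $D_i$ be the source of impulse $i$. A classifier $\hat D$ has error probability

$$P_e=\frac{E\,\#\{i:\hat D_i\ne D_i\}}{E M}.\tag{1}$$

The minimum over all classifiers is denoted $P_e^*$.

Theorem 2 holds in this generality. Theorems 1 and 3 concern the following *random-PRI model*, in which a scale parameter $n$ tends to infinity.

- There are $K=\lfloor\rho n\rfloor$ sources. We call $\rho>0$ the *load*.
- Source $k$ has $q$ known PRIs $n\theta_{k,1},\dots,n\theta_{k,q}$. The $\theta_{k,a}$ are drawn independently from a continuous density $w$ that vanishes outside $[1,B]$. The expectations in (1) include this draw.
- Each spacing equals $n\theta_{k,A}+Z$, with $A$ and $Z$ drawn afresh and independently. The index $A$ has a fixed distribution $p$. The jitter $Z$ has mean zero and a bounded density $g$ supported in $[-z_0,z_0]$.
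- The record length is $T=nL$, for an integer $L\ge B+1$.

For $q=1$ this is the jittered-PRI model of [1], with random means and the jitter truncated on both sides. The jitter is comparable to the distance between neighboring impulses of the mixture, so ambiguous impulses are common. For large $n$, a source contributes at most $L$ impulses to $Y$.

In Theorem 1 only, we also allow two impairments. Each impulse after a source's first may be missed independently with a fixed probability. False impulses, with label 0, may arrive as a Poisson process of rate $\lambda_0$.

## III. TIMING-BASED SEPARATION IN LINEAR TIME

Cut time into slots of width $\Delta$, with a slot boundary at $T$. In this section time is measured in slots, which merely rescales $n,\rho,g$ and $\lambda_0$.

Consider one source, with first impulse at time $nu$. Write the position of this impulse in the slot grid as $m_0+\phi_0$, and write $n\theta_a=m_a+\phi_a$. Here the $m_a$ are integers and the *phases* $\phi_a$ lie in $[0,1)$.

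A *node* is a vector $v$ of $q$ nonnegative integers whose sum $|v|$ lies between 1 and $L+1$. The source *visits* $v$ if, for each $a$, exactly $v_a$ of its first $|v|$ spacings use PRI $a$. The node has *nominal time* $t_v=u+v\cdot\theta$ and *center* $c_v=m_0+\sum_a v_am_a$. If $v$ is visited, the corresponding impulse lies in slot $c_v+\xi_v$, where

$$\xi_v=\Big\lfloor\phi_0+\sum_av_a\phi_a+Z_1+\dots+Z_{|v|}\Big\rfloor .\tag{2}$$

Put $\xi_v=\emptyset$ if $v$ is not visited or the impulse is missed. For some constant $J$, every $\xi_v$ lies in $\mathcal A=\{\emptyset,-J,\dots,J\}$. The law of the *pattern* $\xi=(\xi_v)$ depends on the source only through $\phi$.

The slots $c_v-J,\dots,c_v+J$ form the *window* of $v$. Within the record, the windows of all sources merge by overlap into *clusters*. Join each source to a cluster by one edge for each window that it has there. The counts in a cluster depend only on the adjacent sources and the false impulses. The resulting graph is sparse, which suggests the following procedure.

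---

**Algorithm 1: Local Separation With Known Distributions.**

Given a slot width $\Delta$, a depth $R$ and a size limit $S$:

1) Count the impulses of $Y$ in each slot and construct the graph.
2) For each source $k$, explore the graph to distance $2R$, stopping if more than $S$ edges are found.
   - a) If the completed neighborhood is a tree, use the sum-product rule to compute the law $\hat P_k$ of the pattern of $k$ given the counts in that neighborhood.
   - b) Otherwise let $\hat P_k$ be the prior.
3) For each slot $s$, set $\sigma_k(s)=\sum_v\hat P_k(\xi_v=s-c_v)$, using the nodes of source $k$. Set $\sigma_0(s)=1-\sum_{k\ge1}\sigma_k(s)$.
4) Give each unlabeled impulse in slot $s$ the label with the largest $\sigma_k(s)$.

---

There are $O(K)$ slots, windows and nonzero scores, and step 2 takes a bounded number of operations per source. The complexity is therefore $O(M)$. We count the evaluation of the prior probability of a pattern, which is an integral of fixed dimension, as one operation.

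**Theorem 1:** Consider the random-PRI model, possibly with missed and false impulses, and fix all parameters except $\rho$. For all but countably many $\rho>0$ and every $\varepsilon>0$, there are $\Delta,R,S$, independent of $n$, for which Algorithm 1 satisfies

$$\limsup_{n\to\infty}\,(P_e-P_e^*)\le\varepsilon.\tag{3}$$

Appendix A contains the proof. Its main step is a conservation law. At a fixed point of density evolution, the information obtained about the earliest spacings equals the unpredictability of the latest counts. Giving the decoder extra knowledge at a great distance in the graph can only increase the first quantity and decrease the second, so it changes neither.

## IV. THEORETICAL ERROR ANALYSIS

In this section no impulses are missed and none are false.

### A. A Bound for Arbitrary Spacing Distributions

Choose source $k$ with probability $\lambda_k/\Lambda$, draw a spacing $G$ from $f_k$, and set

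$$\iota=\log\frac{\Lambda}{f_k(G)},\qquad V=E\iota^2 .$$

Then $E\iota=h+\log\Lambda$, where $h$ is the rate-weighted mean of the differential entropies of the $f_k$.

**Theorem 2:** If $V<\infty$ and $h>\log(e/\Lambda)$, then for every $K$ and $T$,

$$P_e^*\ \ge\ \frac1{250}\left(\frac{h-\log(e/\Lambda)}{\sqrt V}-\sqrt{\frac K{\Lambda T}}\right)_+^2 .\tag{4}$$

Here $\Lambda T/K$ is the mean number of impulses per source.

*Proof:* Attach to each impulse the value of $\iota$ for the spacing that follows it. By stationarity, the sums of $\iota$ and $\iota^2$ over the record have means $\Lambda T\,E\iota$ and $\Lambda TV$.

Let $p(Y)$ be the density of $Y$, and let $p_0(Y)=\Lambda^{|Y|}e^{-\Lambda T}$ be the Poisson density. The density of the labeled record is a product of spacing densities and survival probabilities. Hence

$$-\log P(D\mid Y)\ge\log\frac{p(Y)}{p_0(Y)}-\Lambda T+{\sum}'\iota ,$$

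where the sum omits the last impulse of each source. The first term has nonnegative mean. Applying the Cauchy–Schwarz inequality to the at most $K$ omitted terms gives

$$\frac{H(D\mid Y)}{\Lambda T}\ge h-\log(e/\Lambda)-\sqrt{\frac{VK}{\Lambda T}}.\tag{5}$$

For an upper bound, we encode $D$ given $Y$ and the optimal $\hat D$, following each source from its first impulse. At an impulse $y$ of source $k$, guess that the successor is the next impulse with $\hat D=k$, or that there is none if no such impulse exists.

If the guess fails, either the true successor is mislabeled, or a foreign impulse before it has been labeled $k$. Each mislabeled impulse accounts for at most two failures. The mean number of failures is therefore $x\Lambda T$ with $x\le2P_e^*$. Flagging them costs the binary entropy of $x$ per impulse, which is at most $1.4\sqrt x$.

After a failure, spend $\log2$ to say whether a successor exists. If it does, send $j=\lceil\iota\rceil_+$ at cost $(j+1)\log2$. Then send the rank $r$, in time order, of the successor among the impulses $y'>y$ with $f_k(y'-y)\ge\Lambda e^{-j}$. This costs $\log(r(r+1))$.

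The set of such times $y'$ has measure at most $e^j/\Lambda$, and the $r-1$ earlier impulses in it are foreign. Thus $E[r\mid\text{source }k]\le1+e^j$. Since $\log^2$ is concave on $[e,\infty)$,

$$E[\log^2(r+2)\mid\text{source }k]\le(j+\log4)^2 .$$

Evaluate this description length at every impulse, whether or not the guess failed. Because $V\ge1$, its root mean square is at most

$$(2+\log2)(\sqrt V+1)+6\log2\le9.6\sqrt V.$$

Another use of the Cauchy–Schwarz inequality gives

$$H(D\mid Y)/(\Lambda T)\le11\sqrt{Vx}\le11\sqrt{2VP_e^*}.$$

Comparison with (5) proves (4). ∎

### B. The Sharp Threshold

Take the random-PRI model with $p$ uniform, and replace the jitter density by $q\,g(qz)$, with $g$ fixed. The choice of PRI adds $\log q$ to the spacing entropy, and the narrower jitter removes the same amount. As $n\to\infty$ and then $q\to\infty$, the spacing entropy and total rate converge to

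$$h=-\int g\log g,\qquad \Lambda=\rho\Big/\!\int\theta\,w(\theta)\,d\theta ,$$

and $V$ has a finite limit.

**Theorem 3:** In this model the following hold.

(a) If $h<\log(e/\Lambda)$, then

$$\lim_{L\to\infty}\limsup_{q\to\infty}\limsup_{n\to\infty}P_e^*=0 .$$

Moreover, for every $\varepsilon>0$, all large $L$, and all $q$ large enough in terms of $L$, a randomized classifier of complexity $O(M)$ has $\limsup_nP_e\le\varepsilon$.

(b) If $h>\log(e/\Lambda)$, then

$$\lim_{L\to\infty}\liminf_{q\to\infty}\liminf_{n\to\infty}P_e^*=1 .$$

The proof is in Appendix B. By Theorem 2, no other family of spacing densities with bounded $V$ has a higher threshold on long records.

### C. Application to Agile Radar

Let each emitter hop uniformly among $q$ PRIs, with jitter uniform on an interval of width $\sigma$. After each pulse there are $q$ gates in which the next one may arrive. On average these gates contain $d=q\sigma\Lambda$ foreign pulses.

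Since $h=\log(q\sigma)$, the threshold of Theorem 3 is $d=e$. A search that follows one emitter against the full mixture already faces a supercritical tree of false continuations when $d>1$. Joint processing succeeds at $e$ times that density, at linear cost.

## V. CONCLUSION

Under the stated assumptions, timing identifies the sources up to the point where their spacing entropy reaches that of a Poisson process with the total rate. With random PRIs and known starts, neither this limit nor the minimum error at a typical load requires a search over joint assignments.

The scope is limited in several ways. Theorems 1 and 3 require bounded jitter and let the number of sources grow before the record length. They do not address the acquisition of sources with unknown starts, or indefinitely long tracking of a fixed set of sources. The proof of Theorem 1 also gives no explicit bound on the depth $R$, so the constant in $O(M)$ may be large.

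## APPENDIX A
## PROOF OF THEOREM 1

Until Part D, time is measured in slots. We write $\nu(f)=\int f\,d\nu$.

### A. Density Evolution

*Channels.* All channels have input alphabet $\mathcal A$. Write $I(\pi;W)$ for the mutual information across $W$ with input law $\pi$. Write $W'\succeq W$ if $W$ is a degraded version of $W'$. A channel is *useless* if its output is independent of its input.

We represent a channel by the law of the posterior vector $y$ under a uniform input, and use weak convergence of these laws. By Blackwell's theorem [16], $W'\succeq W$ exactly when every bounded convex function of $y$ has at least as large a mean under $W'$, and continuous test functions suffice. Hence the order is closed and monotone sequences converge.

If $W'\succeq W$, the function $f=I(\cdot\,;W')-I(\cdot\,;W)$ is the information in the better output given the degraded one. It is nonnegative and concave, and it vanishes at point masses. The uniform law is a mixture giving weight $1/|\mathcal A|$ to any prescribed $\pi$, so

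$$\max f\le|\mathcal A|\,f(\mathrm{uniform}).\tag{6}$$

All channels below are *shift invariant*: translating a set of inputs within $\mathcal A$, with $\emptyset$ fixed, gives an equivalent restricted channel.

*Interference.* Let $\nu$ be a finite measure on probability vectors over $\mathcal A$. At each $j\in\mathbb Z$, place an independent Poisson collection of *interferers* with intensity $\nu$. An interferer $(j,\pi)$ draws $x$ from $\pi$ and adds an impulse to slot $j+x$, or adds nothing if $x=\emptyset$. Add the false impulses as well.

The channel $C(\nu)$ adds one further impulse in the slot given by its input, or none for input $\emptyset$. It outputs all counts and the list of pairs $(j,\pi)$. Only the almost surely finite cluster around $[-J,J]$ matters, so $C$ is weakly continuous.

Let $\mathcal H(\nu)$ be the entropy per slot of the counts, without the added input, given the list. For $\nu_\alpha=\alpha\nu+(1-\alpha)\nu'$ we have

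$$\mathcal H(\nu)-\mathcal H(\nu')=\int_0^1(\nu-\nu')\big(I(\cdot\,;C(\nu_\alpha))\big)\,d\alpha .\tag{7}$$

To see this, consider the entropy of $m$ consecutive slots. The derivative in $\alpha$ of the mean of a Poisson functional with bounded increments is the mean increment from adding one point, integrated against the change of intensity [17, Ch. 19]. Adding $(j,\pi)$ increases the entropy by the information that the new counts carry about its draw. The mean increment differs from $I(\pi;C(\nu_\alpha))$ by at most $\log|\mathcal A|$ times the probability that its cluster leaves the block. Divide by $m$ and let $m\to\infty$.

Say that $\nu'$ *refines* $\nu$ if it arises by giving interferers side information, so that $\pi$ is replaced by a posterior, then translating some posteriors and discarding some point masses. Translations can be absorbed into the stationary Poisson positions, and known impulses can be subtracted. Therefore

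$$C(\nu')\succeq C(\nu),\qquad \mathcal H(\nu')\le\mathcal H(\nu),\qquad \nu'(f)\le\nu(f)$$

for every $f$ as in (6). The last inequality is Jensen's. Also, $\nu_\alpha$ refines $\nu$ and is refined by $\nu'$.

*Sources.* The *type* of a source is $\tau=(u,\theta,\phi)$. Under the law $Q_s$, the phases are uniform and independent of $(u,\theta)$, which has density

$$Q_s(u,\theta)=\frac{\sum_ap_a\mathbf 1\{0\le u-s<\theta_a\}}{\sum_ap_a\theta_a}\prod_aw(\theta_a).$$

This describes the first nominal impulse after time $s$ of a stationary source. A *population* $Q$ is a positive combination or integral of the $Q_s$.

A *profile* is a family of channels $W=(W_t)_{t\in\mathbb R}$ that degrades as $t$ increases and is useless for $t>L+1$. Pass each $\xi_v$ independently through $W_{t_v}$, and call the outputs $O$. Let $\pi_v$ be the law of $\xi_v$ given $\tau$ and the outputs at all other nodes. Define

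$$\mathcal I(Q,W)=\int I(\xi;O\mid\tau)\,Q(d\tau),\tag{8}$$

and, for $t\le L+1$, define a measure $\nu_t(Q,W)$ by

$$\nu_t(f)=\sum_v\int Q(t-v\cdot\theta,\theta)\;E\big[f(\pi_v)\mid\tau=(t-v\cdot\theta,\theta,\phi)\big]\,d\theta\,d\phi .\tag{9}$$

If $y^{v'}$ is the posterior vector representing the output at $v'$, then

$$\pi_v(x)\ \propto\sum_{\xi:\,\xi_v=x}P(\xi\mid\phi)\prod_{v'\ne v}|\mathcal A|\,y^{v'}(\xi_{v'}).\tag{10}$$

The normalizer in (10) is the density of the joint law of the $y^{v'}$ with respect to the product of the representing laws. It follows that $\nu_t$ is weakly continuous under pointwise convergence of $W$. The analogous formula with all nodes included shows that $\mathcal I$ is continuous as well.

*Restarting.* Take a source of law $Q_s$ and let $s'\ge s$. Reveal its entire past $\mathcal P$, up to and including its first impulse of nominal time at least $s'$. By stationarity and the renewal property, the remainder is a source of law $Q_{s'}$. Its initial phase is uniform, since $\phi_0$ is uniform and independent of the increments.

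Each old node is now either determined or is a node of the new source, with the same nominal time and with $\xi_v$ translated by a known integer. Shift invariance gives

$$\mathcal I(Q_s,W)-\mathcal I(Q_{s'},W)=\int I(\mathcal P;O\mid\tau)\,Q_s(d\tau),\tag{11}$$

which cannot decrease when $W$ improves. Deleting a source amounts to revealing all of it, and improving $W$ supplies side information. We therefore have the following property.

**(M)** If $W'\succeq W$, and $Q'$ arises from $Q$ by restarting or deleting sources, then $\nu_t(Q',W')$ refines $\nu_t(Q,W)$.

*Fixed points.* From now on, let

$$Q=\rho Q_0+\eta\int_0^\infty Q_s\,ds,\qquad\eta\ge0 .$$

Define $(\mathcal TW)_t=C(\nu_t(Q,W))$ for $t\le L$, and let $(\mathcal TW)_t$ be useless for $t>L$.

For $0<\delta\le1$, put $W^\delta_t=W_{t-\delta}$ and $Q^\delta=\rho Q_\delta+\eta\int_\delta^\infty Q_s\,ds$. The population $Q^\delta$ is a time shift of $Q$, and it also arises from $Q$ by restarting and deleting. If $W$ is useless after $L$, property (M) shows that

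$$\nu_{t-\delta}(Q,W)=\nu_t(Q^\delta,W^\delta)\quad\text{refines}\quad\nu_t(Q,W).\tag{12}$$

Thus $\mathcal TW$ is again a profile. The map $\mathcal T$ is monotone and continuous.

Let $\underline W$ be the useless profile. Let $\overline W$ be noiseless for $t\le L$ and useless afterwards. The iterates $\mathcal T^R\underline W$ increase and the iterates $\mathcal T^R\overline W$ decrease. Their limits are fixed points $W^-_{\rho,\eta}\preceq W^+_{\rho,\eta}$.

The next lemma is the usual tree approximation of density evolution [18]. Let $Y^\Delta$ denote all slot counts, and let $\mathcal N_R$ denote those within distance $2R$ of source 1.

**Lemma 1:** Take $\eta=0$ and let $\xi$ be the pattern of source 1. For each $R$,

$$\lim_nI(\xi;\mathcal N_R)=\mathcal I(Q_0,\mathcal T^R\underline W),\qquad\limsup_nI(\xi;Y^\Delta)\le\mathcal I(Q_0,\mathcal T^R\overline W).$$

*Proof:* The density of $(u,\theta)$ converges boundedly almost everywhere to $Q_0$. Hence the phases are asymptotically uniform and independent of the integer parts, in total variation.

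Explore the graph from source 1, and suppose that a node with center $c$ and nominal time $t$ has been reached. An unexplored source has node $v$ centered at $c+j$ with probability

$$n^{-1}\Big(\int Q_0(t-v\cdot\theta,\theta)\,d\theta+o(1)\Big),$$

and the integrand gives the limiting law of its PRIs. There are $(\rho+o(1))n$ independent unexplored sources. The nearby nodes therefore converge to the Poisson field underlying (9).

Since $\theta$ has a density, the nominal times of the finitely many clusters reached in the limit are almost surely distinct from each other and from $L$. With probability $1-o(1)$, no source or cluster is met twice and no cluster straddles $T$. The neighborhood, with its relative window positions and phases, thus converges in total variation to the tree obtained by unfolding $\mathcal T$ a total of $R$ times. The mutual informations are bounded functions of these data.

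In $\mathcal N_R$, the remaining nodes of the outermost sources are unobserved. This gives the first assertion. For the second, reveal those of these nodes that lie in the record, all sources outside the neighborhood, and all false impulses outside it. The other counts are then determined, and what remains is the tree with noiseless leaves. ∎

### B. Continuity in Time

**Lemma 2:** For any profile $W$, let $\nu_t=\nu_t(Q,W)$ and

$$\omega(\delta)=\sup|\nu_s(f)-\nu_t(f)|,$$

where the supremum is over $s,t\le L+1$ with $|s-t|\le\delta$ and over concave $f$ with values in $[0,1]$. Then $\omega(\delta)\to0$ as $\delta\to0$.

*Proof:* Say that measures on the simplex converge *with supports* if the induced measures of the pair $(y,\operatorname{supp}y)$ converge weakly. This holds if they converge weakly and the mass of every closed face converges.

The indicator of a closed face is convex. Its mean under $W_t$ is therefore monotone in $t$, as are the means of a countable determining family of continuous convex functions. Consequently $W_t$ is continuous with supports outside a countable set of times.

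Now fix any $t$ and $v$ in (9). For almost every $\theta$, none of the times $t+(v'-v)\cdot\theta$ with $v'\ne v$ lies in that countable set. Also, $Q(\cdot,\theta)$ is continuous at $t-v\cdot\theta$ for almost every $\theta$, since its only jumps are at $0,\theta_1,\dots,\theta_q$. By (10), the support of $\pi_v$ is determined by the supports of the $y^{v'}$, so the law of $\pi_v$ is continuous with supports. Dominated convergence gives the same property for $\nu_t$, at every $t$.

On each open face, the concave functions with values in $[0,1]$ are equicontinuous. Weak convergence is uniform over uniformly bounded equicontinuous families [19]. Hence $\sup_f|\nu_s(f)-\nu_t(f)|\to0$ as $s\to t$. Since $\nu_t=0$ for $t<1$, compactness makes this convergence uniform. ∎

### C. The Conservation Law

**Lemma 3:** Let $W=\mathcal TW$ and $\nu_t=\nu_t(Q,W)$. As $\delta\to0$,

$$\ell_\delta(W):=\mathcal I(Q,W)-\mathcal I(Q^\delta,W)=\int_{L-\delta}^L\big[\mathcal H(\nu_t)-\mathcal H(0)\big]dt+o(\delta).\tag{13}$$

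*Proof:* Put $I_t=I(\cdot\,;W_t)$ and $f_t=I_{t-\delta}-I_t$. By (6) and telescoping,

$$\int_0^{L+\delta}\max f_t\,dt\le\delta\,|\mathcal A|\log|\mathcal A| .\tag{14}$$

A time shift gives $\mathcal I(Q,W)=\mathcal I(Q^\delta,W^\delta)$. So $\ell_\delta$ is the gain in information when the population $Q^\delta$ has its profile improved from $W$ to $W^\delta$.

Make this improvement one node at a time. By the chain rule, the gain at a node of time $t$ is $Ef_t(\pi)$, where $\pi$ is the posterior of that node given the current outputs at the other nodes. Those outputs are at least as informative as under $W$, and at most as informative as under $W^\delta$. Concavity, (12) and (M) give

$$\int_0^{L+\delta}\nu_{t-\delta}(f_t)\,dt\le\ell_\delta\le\int_0^{L+\delta}\nu_t(f_t)\,dt .$$

By Lemma 2 and (14), the two bounds differ by $o(\delta)$. Change variables in the lower bound, using $I_t=0$ for $t>L$ and $\nu_t=0$ for $t\le0$. This yields

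$$\ell_\delta=\int_0^L(\nu_t-\nu_{t-\delta})(I_t)\,dt+o(\delta).\tag{15}$$

For $t\le L$, apply (7) to $\nu_t$ and $\nu_{t-\delta}$. By (12) and the fixed point equation,

$$W_t\preceq C(\nu_\alpha)\preceq W_{t-\delta}.$$

Thus $I(\cdot\,;C(\nu_\alpha))-I_t$ is concave and lies between 0 and $f_t$. It follows that

$$\big|\mathcal H(\nu_t)-\mathcal H(\nu_{t-\delta})-(\nu_t-\nu_{t-\delta})(I_t)\big|\le\omega(\delta)\max f_t .$$

Integrate over $[0,L]$. The entropy terms telescope, and (14) and (15) give (13). ∎

**Lemma 4:** If $\rho'>\rho$, then $\mathcal I(Q_0,W^-_{\rho,0})\ge\mathcal I(Q_0,W^+_{\rho',0})$.

*Proof:* Take $\eta=(\rho'-\rho)/L$ and $W^\pm=W^\pm_{\rho,\eta}$. By (M), the integrand in (13) is no larger for $W^+$ than for $W^-$. Hence $\ell_\delta(W^+)-\ell_\delta(W^-)\le o(\delta)$. On the other hand,

$$\ell_\delta(W)=\rho\big[\mathcal I(Q_0,W)-\mathcal I(Q_\delta,W)\big]+\eta\int_0^\delta\mathcal I(Q_s,W)\,ds,$$

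and the bracket is monotone in $W$ by (11). Therefore

$$\eta\int_0^\delta\big[\mathcal I(Q_s,W^+)-\mathcal I(Q_s,W^-)\big]ds\le o(\delta).$$

Since $Q_s\to Q_0$ in total variation, $\mathcal I(Q_0,W^+)=\mathcal I(Q_0,W^-)$.

The population $\rho Q_0$ arises from $Q$ by deletion. Sources starting after $L$ do not affect $\mathcal T$, and the rest of $Q$ arises from $\rho'Q_0$ by restarting. Applying (M) to the iterates gives $W^-_{\rho,0}\succeq W^-$ and $W^+\succeq W^+_{\rho',0}$, which proves the lemma. ∎

### D. From Slot Counts to Labels

Return to the original time unit. Let $X_k\subseteq Y$ be the impulses of source $k$, and let a superscript $\Delta$ denote slot counts. In the system consisting of only the first $k$ sources and the false impulses, put

$$a_k=H(X_k^\Delta\mid Y^\Delta),\qquad b_k=H(X_k\mid Y).$$

Both are nondecreasing in $k$, since an added source degrades the observation. A revealed source can be subtracted, so the chain rule gives

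$$\sum_{k\le K}a_k=H(X^\Delta_1,\dots,X^\Delta_K\mid Y^\Delta),\qquad\sum_{k\le K}b_k=H(X_1,\dots,X_K\mid Y).$$

Each source has rate at most $1/n$. An impulse therefore shares its slot with at most $(k/n+\lambda_0)\Delta$ others on average. Thus

$$b_k-L(k/n+\lambda_0)\Delta\le H(X_k^\Delta\mid Y)\le a_k.\tag{16}$$

In the other direction,

$$\sum_{k\le K}(a_k-b_k)\le I(X_1^\Delta,\dots,X_K^\Delta;Y\mid Y^\Delta)\le K\zeta(\Delta),\tag{17}$$

where $\zeta(\Delta)\to0$ as $\Delta\to0$, independently of $n$. Indeed, the mutual information is at most the conditional relative entropy from the law that places impulses independently and uniformly in their slots. By independence, convexity and data processing, each source contributes at most $\int\psi\log(\psi/\psi_\Delta)$, maximized over grid offsets. Here $\psi$ is the joint density of the first $L$ cumulative jitters, and $\psi_\Delta$ is its average over grid cubes of side $\Delta$. This integral is the difference of the entropies of $\psi_\Delta$ and $\psi$. It tends to zero because $\psi$ is bounded and compactly supported and $\psi_\Delta\to\psi$ in $L^1$, uniformly in the offset.

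The function $b(\rho)=\liminf_nb_{\lfloor\rho n\rfloor}$ is finite and nondecreasing. It is continuous outside a countable set. Let $\rho$ be a continuity point and let $\gamma>0$. Choose $\rho<\rho_1<\rho_2$ with $b(\rho_2)\le b(\rho)+\gamma$. Put $K_i=\lfloor\rho_in\rfloor$ and $c=L(\rho_2+\lambda_0)\Delta$. By (16), (17) and monotonicity,

$$(K_2-K_1)(a_{K_1}-b_{K_2})\le\sum_{K_1<k\le K_2}(a_k-b_k)\le K_2\big(\zeta(\Delta)+c\big).$$

Fix $\Delta$ so small that $c\le\gamma$ and $a_{K_1}\le b_{K_2}+\gamma$ for large $n$.

The entropy $H(X_1^\Delta)$ does not depend on the load. It converges, because with probability $1-o(1)$ the variable $X_1^\Delta$ is equivalent to $(\xi_v:t_v\le L)$. By Lemmas 1 and 4, there is an $R$ such that, at load $\rho$,

$$\lim_nH(X_1^\Delta\mid\mathcal N_R)\le\liminf_na_{K_1}+\gamma\le b(\rho)+3\gamma .$$

By (16), $\liminf_nH(X_1^\Delta\mid Y)\ge b(\rho)-\gamma$. Hence $\limsup_nI(X_1^\Delta;Y\mid\mathcal N_R)\le4\gamma$.

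Choose $S$ so that step 2b is used with probability at most $\gamma+o(1)$. By Pinsker's inequality, the mean $L^1$ distance between the algorithm's law for $X_k^\Delta$ and the true posterior is at most $\sqrt{8\gamma}+2\gamma+o(1)$.

For an impulse alone in its slot, the scores in step 3 would equal $P(D_i=k\mid Y)$ if the true posteriors were used. The excess error at that impulse is at most the sum of the score errors over the labels. Including label 0 at most doubles that sum. Each source has at most $L$ impulses in $Y$, and $EM\ge K$. Impulses that share a slot contribute at most $\gamma$ to (1). Altogether,

$$\limsup_n(P_e-P_e^*)\le2L\big(\sqrt{8\gamma}+2\gamma\big)+\gamma .$$

Taking $\gamma$ small proves Theorem 1. ∎

## APPENDIX B
## PROOF OF THEOREM 3

Put $\kappa=\Lambda e^{h-1}$. We say that an event holds *with high probability* if its probability tends to 1 as $n\to\infty$ and then $q\to\infty$, with $L$ fixed.

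### A. Counting Labelings

A *track* for source $k$ starts at its known first impulse $y_0$. It consists of steps $(a_i,y_i)$, with $y_i\in Y$, such that

$$z_i=q\,(y_i-y_{i-1}-n\theta_{k,a_i})\in[-z_0,z_0].$$

A track has at most $L$ steps. A *labeling* is a choice of one track per source that partitions $Y$. Its posterior probability is at most $\prod g(z_i)/p(Y)$, with the product over all its steps, because the omitted survival probabilities are at most 1.

Call a labeling *$\gamma$-typical* if

$$\sum_k\max_j\Big|\sum_{i>j}\big(\log g(z_{k,i})+h\big)\Big|\le\gamma KL .$$

Given a labeling, let $j_k$ be the number of initial steps that its $k$th track shares with the true one. Call its later steps *new*. Let $\mathcal R$ consist of the impulses that follow step $j_k$ in the true tracks. The new steps end exactly at the impulses of $\mathcal R$. Let $N_m$ be the number of $\gamma$-typical labelings with $|\mathcal R|=m$.

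**Lemma 5:** For every $\varepsilon>0$ there is $\gamma\in(0,\varepsilon)$ with the following property. For all large $L$, with high probability the true labeling is $\gamma$-typical and

$$N_m\le\kappa^me^{\varepsilon KL}\quad\text{for all }m.\tag{18}$$

*Proof:* Under $g$, the variable $\log g$ has finite variance. For the true labeling, the summands in the definition of typicality are therefore bounded by independent identically distributed variables of mean $O(\sqrt L)$, by Doob's inequality. The law of large numbers gives the first assertion.

*Step 1: Discarding exceptional sources.* Call a PRI *fresh* if the source does not use it in its first $L+1$ spacings. In this appendix the window of node $v$ is the interval of radius $Lz_0$ about $nt_v$. Call a source *regular* if its windows are disjoint and the new steps of each of its tracks use distinct fresh PRIs. The new steps of a regular source reach unvisited nodes, so they end at foreign impulses.

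Condition on one source. Its windows are disjoint with probability $1-o(1)$. The foreign impulses in them converge in total variation to independent Poisson processes of rate at most $\rho$.

Stop a track that violates regularity at its first offending step. All its new steps end at foreign impulses. This is clear once a fresh PRI has been used. If the first new step offends, it either reaches an unvisited node, or uses the true PRI and ends at a different impulse.

Each step requires a foreign impulse in an interval of length $2z_0/q$, and the offending step has at most $2L+1$ choices of PRI. In the Poisson limit, the mean number of stopped tracks is therefore at most

$$(L+1)\sum_{i=0}^L(2z_0\rho)^i\,\frac{(2L+1)\,2z_0\rho}q=O(1/q).$$

This bounds the limiting probability of irregularity.

Source $k$ has at most $(1+C_k)^L$ tracks, where $C_k$ is the sum of the numbers of impulses in its windows. The mean of $C_k$ is at most polynomial in $q$, uniformly in $n$, so $E\log^2(1+C_k)=O(\log^2q)$. By the Cauchy–Schwarz and Markov inequalities, with high probability

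$$\sum_{k\text{ irregular}}\big(1+L\log(1+C_k)\big)\le\gamma K.\tag{19}$$

*Step 2: Reduction to a weighted sum.* Cut the record into bins of length $n\delta$, where $1/\delta$ is an integer. Put

$$w_\delta(i)=\max_{|\theta-i\delta|\le2\delta}w(\theta),$$

and choose $\delta$ so that $\delta\sum_iw_\delta(i)\le e^\gamma$. By the law of large numbers, with high probability every bin contains at most $e^\gamma\Lambda n\delta$ impulses. Call this event $\mathcal B$.

A *partial labeling* of size $m$ consists of numbers $j_k$ with $|\mathcal R|=m$, and a possibly empty continuation of each true track from step $j_k$. Each continuation must use distinct fresh PRIs. Together, their steps must end at distinct impulses of $\mathcal R$ and number at least $m-\gamma KL$. Define

$$U_m=\mathbf 1_{\mathcal B}\sum_{\text{partial labelings of size }m}\ \prod_{\text{new steps}}e^hg(z_i).$$

Assume $\mathcal B$ and (19). Erasing the new steps of the irregular sources turns a typical labeling into a partial one whose product is at least $e^{-\gamma KL}$. Each partial labeling arises in at most $e^{\gamma K}$ ways. Hence

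$$N_m\le e^{2\gamma KL}U_m.\tag{20}$$

*Step 3: The mean of $U_m$.* Given the PRIs, the density of $u$ is at most 1 and is supported in $[0,B+1]$. At the cost of a factor $(B+1)^K$, we may therefore take the $u$'s uniform on that interval and independent of the PRIs.

Condition on the first impulses and on the indices, PRIs and jitters of the first $L+1$ spacings of each source. This determines the true record and $\mathcal B$. The fresh PRIs remain independent with density $w$.

Consider a step from $y$ to $y'$ that advances by $i$ bins. Its mean weight, summed over the available PRIs, is at most

$$e^hq\int g\big(q(y'-y-n\theta)\big)\,w(\theta)\,d\theta\le\frac{\delta\,w_\delta(i)}x,\qquad x=n\delta e^{-h}.$$

These bounds multiply, because distinct steps use distinct fresh PRIs.

There are at most $(L+1)^K$ choices of the $j_k$. Summing the products of the factors $\delta w_\delta(i)$ over all sequences of bins gives at most $(L+1)e^{\gamma L}$ per source.

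Fix the sequences of bins. Suppose that bin $l$ contains $m_l$ impulses of $\mathcal R$ and receives $m_l-r_l$ steps, so that $\sum_lr_l\le\gamma KL$. The endpoints of those steps can be chosen in $m_l!/r_l!$ ways. Including the factors $1/x$, the bin contributes

$$\frac{m_l!}{x^{m_l}}\cdot\frac{x^{r_l}}{r_l!}\le e(m_l+1)\Big(\frac{m_l}{ex}\Big)^{m_l}\gamma^{-r_l}e^{\gamma x}.$$

On $\mathcal B$ we have $m_l/(ex)\le e^\gamma\kappa$. Multiplying over the $L/\delta$ bins and using $m\le KL$ gives

$$EU_m\le\kappa^m\exp\Big\{KL\Big[O\big(\gamma\log\tfrac1\gamma\big)+O\big(\tfrac{\log L}L\big)+o(1)\Big]\Big\}.$$

The implied constants depend only on $\rho,g$ and $w$. Take $\gamma$ small and then $L$ large. Markov's inequality, a union bound over $m\le KL$, and (20) prove (18). ∎

### B. The Two Sides of the Threshold

Draw a labeling $D'$ from the posterior. It has the same joint law with the data as the true labeling, so it is $\gamma$-typical with high probability. Note also that $KL/B\le EM\le K(L+1)$.

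*Case $\kappa<1$.* By (18), with high probability $N_m=0$ for all $m>\varepsilon KL/\log(1/\kappa)$. The labeling $D'$ is correct outside $\mathcal R$. Therefore

$$\limsup_q\limsup_nP_e^*\le\frac{B\varepsilon}{\log(1/\kappa)}$$

for all large $L$. This proves the limit in (a).

For the algorithmic assertion, the loads excluded by Theorem 1 for some pair $(q,L)$ form a countable set. Choose $\rho'\in[\rho,2\rho]$ outside this set and still below the threshold. Simulate $\lfloor\rho'n\rfloor-K$ additional sources, add their impulses to the record, and run Algorithm 1. The error probability on the original impulses is at most $2+o(1)$ times that on the enlarged record. Theorem 1 and the limit just proved complete (a).

*Case $\kappa>1$.* Let $p_0(Y)=\Lambda^{|Y|}e^{-\Lambda nL}$. The event $p(Y)<e^{-K}p_0(Y)$ has probability at most $e^{-K}$. With high probability we also have $\Lambda nL\le|Y|+2K$, and hence

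$$p(Y)\ge(\Lambda/e)^{|Y|}e^{-3K}.$$

For large $L$, every typical labeling then has posterior probability at most

$$e^{-h|Y|+\gamma KL}/p(Y)\le\kappa^{-|Y|}e^{2\varepsilon KL}.$$

By (18), the typical labelings with $|\mathcal R|\le|Y|-4\varepsilon KL/\log\kappa$ have total posterior probability at most $(KL+1)e^{-\varepsilon KL}$. With high probability, $D'$ therefore shares at most $4\varepsilon KL/\log\kappa$ initial steps with the truth.

The only other correct labels of $D'$ are the $K$ known ones and, by (19), at most $\gamma KL$ belonging to irregular sources. Since $D$ and $D'$ are conditionally independent given the data,

$$E\sum_i\sum_kP(D_i=k\mid Y)^2=E\,\#\{i:D_i'=D_i\}\le KL\Big(\frac1L+\varepsilon+\frac{4\varepsilon}{\log\kappa}+o(1)\Big).$$

The optimal classifier labels impulse $i$ correctly with conditional probability $\max_kP(D_i=k\mid Y)$. The Cauchy–Schwarz inequality now gives

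$$(1-P_e^*)^2\le B\Big(\frac1L+\varepsilon+\frac{4\varepsilon}{\log\kappa}+o(1)\Big).$$

Let $n$, $q$ and $L$ tend to infinity in turn, and then let $\varepsilon\to0$. This proves (b). ∎
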